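# The Sharp Information Threshold for Variable Selection across Multiple Quantiles, with Consequences for Mean Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how weak a predictor can be and still be selected in a sparse linear quantile model, when its effect varies with the quantile level in an unknown way. We consider i.i.d. data with $p$ bounded independent predictors, at most $s\le p^{1-c}$ active candidates, $s\log p=o(n)$, and effect shapes from a compact class. Under regularity conditions the answer is set by the information $I(\beta_j)=E\int_0^1[\partial_u(\beta_j/q)]^2du$, where $q$ is the conditional quantile density. A polynomial-time selector that knows neither $q$ nor the shapes recovers almost all active predictors once $nI(\beta_j)$ exceeds $2\log(p/s)$. It recovers all of them once $\sqrt{nI(\beta_j)}$ exceeds $\sqrt{2\log p}+\sqrt{2\log s}$. In smooth models no method improves either constant; for effects that vary with the level, this converse assumes $s^2\log p=o(n)$. The same threshold decides when the conditional mean can be predicted. In a Gaussian example with one volatility predictor, the grouped-quantile lasso on nine deciles needs more than six times the optimal sample size. Finally, when heteroscedasticity is rough in the quantile level, every shape can have infinite information, and the mean is then predicted with squared error $o_P(s\log p/n)$.

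## 1 Introduction

Most proposed predictors of the equity premium fail out of sample (Welch and Goyal, 2008). Li and Sherwood (2025) observe that several of them visibly move the spread of returns. They therefore fit many conditional quantiles at once, with a group penalty that keeps or drops each predictor at all levels. For this grouped-quantile lasso (gQ-Lasso) they obtain the rate $\sqrt{s\log p/n}$ with a bounded number of levels. Separate fits have the same rate, so the result does not show what pooling gains. Their data suggest that it gains something, because their averaged quantile forecasts mostly predicted the mean better than mean regressions did.

This leaves three questions. How weak can a predictor be and still be found? How should evidence from different levels be combined? When does evidence from the tails help to predict the mean?

We answer them with sharp constants, for i.i.d. data with bounded predictors and effect shapes in a compact class.

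1. **Achievability.** One selector adapts to the unknown shapes and the unknown heteroscedasticity with no first-order loss (Theorem 3.1). Predictors may be correlated if their conditional means are known or estimated accurately enough.
2. **Optimality.** For independent predictors and smooth models, no selector has a better error exponent, even if it is told the shape and the noise law (Theorem 3.2). For effects that vary with the level, this assumes $s^2\log p=o(n)$. The gQ-Lasso does not reach this limit (Proposition 2).
3. **Mean prediction.** With independent predictors and finite variance, a mean coefficient is learned once its whole coefficient curve is detectable, and in smooth models not before (Theorems 6.1 and 3.2). This can happen far below the usual detection limit for the mean.
4. **Infinite information.** Outside the location-scale family, the information can be infinite for every shape simultaneously. The lasso rates are then beaten by a factor that tends to infinity (Proposition 1, Corollary 3).

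Earlier work on penalized quantile regression identifies orders of magnitude. Belloni and Chernozhukov (2011) give rates that are uniform in the level. Zheng, Peng and He (2015) and Jacobson, Ham and Sherwood (2026) prove oracle properties over a range of levels. Sharp constants are known for Gaussian mean models, both for selection (Ji and Jin, 2012; Butucea et al., 2018; Ndaoud and Tsybakov, 2020) and for estimation (Su and Candès, 2016). Our thresholds have the same form, with the squared signal-to-noise ratio replaced by $I(\beta_j)$. We know of no earlier sharp constant for effects that vary with the level.

Several ingredients are borrowed. At finitely many levels, our information and weights are those of optimal instruments (Chamberlain, 1987), which were developed for fixed-dimensional quantile regression by Newey and Powell (1990) and Chen et al. (2017). Zhao and Xiao (2014) show that combining many levels approaches the Fisher information. Centering a predictor at its conditional mean follows Candès et al. (2018) and Shah and Peters (2020). That extra degrees of freedom are free at small error probabilities goes back to Hoeffding (1965).

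Section 2 defines the selector, Section 3 states its properties, and Section 4 covers computation. Section 5 compares it with the gQ-Lasso, and Section 6 treats mean prediction. Proofs are in the supplemental material.

## 2 Model

### 2.1 Notation

Vectors and matrices are bold. The positive constants $c,C$ do not depend on $n$, but may depend on any fixed levels under discussion. An event is *negligible* if its probability is $O(p^{-A})$ for every fixed $A$. The model may change with $n$. Results hold along every sequence of models that meets the conditions with fixed constants, and hence uniformly over such models.

### 2.2 The Model – Information-Weighted Group Selection

We observe $n$ independent copies of $(y,\mathbf x)$, where $\mathbf x=(1,x_1,\dots,x_p)^\top$ lies in $\mathcal X=\{1\}\times[-B,B]^p$ for a fixed $B\ge1$, and

$$
y=Q(U,\mathbf x),\qquad Q(u,\mathbf x)=\mathbf x^\top\boldsymbol\beta(u). \tag{1}
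$$

Here $U$ is uniform on $(0,1)$ and independent of $\mathbf x$. The curve $\boldsymbol\beta$ is locally absolutely continuous, and $q(u,\mathbf x)=\mathbf x^\top\boldsymbol\beta'(u)>0$ on $\mathcal X$. Let $F(\cdot\mid\mathbf x)$ be the distribution function of $Q(U,\mathbf x)$ for fixed $\mathbf x\in\mathcal X$. The active set is $\mathcal S=\{j\ge1:\beta_j\not\equiv0\}$.

Put $m_j=E[x_j\mid\mathbf x_{-j}]$ and $\tilde x_j=x_j-m_j$. Let $\mathbf x^{(j)}$ be $\mathbf x$ with $x_j$ replaced by $m_j$.

For levels $\mathcal T=\{\tau_1<\dots<\tau_m\}$, let $\boldsymbol\Omega=(\tau_k\wedge\tau_l-\tau_k\tau_l)_{k,l}$. For a function $a$ with values $a_k=a(\tau_k)$, define

$$
D_{\mathcal T}(a)=\mathbf a^\top\boldsymbol\Omega^{-1}\mathbf a=\sum_{k=0}^m\frac{(a_{k+1}-a_k)^2}{\tau_{k+1}-\tau_k},
$$

with $\tau_0=0$, $\tau_{m+1}=1$ and $a_0=a_{m+1}=0$. This quantity increases with $\mathcal T$. The information that these levels carry about an effect $h$ of predictor $j$ is

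$$
I_{j,\mathcal T}(h)=E\big[\tilde x_j^2\,D_{\mathcal T}\big(h/q(\cdot,\mathbf x)\big)\big].
$$

Split the sample into parts of sizes $n_0$, $N=n-2n_0$ and $n_0$. The third part is used only in Section 6. Let $\mathcal G=\{1/K,\dots,(K-1)/K\}$, and let $\rho_\tau$ be the check loss.

**Step 1.** On the first part, for each $\tau\in\mathcal G$, compute

$$
\hat{\boldsymbol\beta}(\tau)\in\arg\min_{\mathbf b}\ \frac1{n_0}\sum_i\rho_\tau(y_i-\mathbf x_i^\top\mathbf b)+\lambda_0\|\mathbf b\|_1 .
$$

**Step 2.** For predictor $j$, put $t_\tau=\mathbf x^{(j)\top}\hat{\boldsymbol\beta}(\tau)$. For $\tau'<\tau''$ in $\mathcal G$, define the density weight

$$
w_{\tau',\tau''}=\frac{\tau''-\tau'}{\max\{t_{\tau''}-t_{\tau'},\,(\tau''-\tau')^2\}} .
$$

Let $\mathbf z_j$ be the vector of all products $\tilde x_j\,w\,[\tau-1\{y\le t_\tau\}]$, where $\tau\in\mathcal G$ and $w$ is either $1$ or a density weight. It has fewer than $K^3$ entries, each bounded by $2BK$.

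**Step 3.** Let $\bar{\mathbf z}_j$ and $\hat{\boldsymbol\Gamma}_j$ be the averages of $\mathbf z_j$ and $\mathbf z_j\mathbf z_j^\top$ over the second part. For a fixed $\nu>0$, set

$$
W_j^2=N\,\bar{\mathbf z}_j^\top(\hat{\boldsymbol\Gamma}_j+K^{-1}\mathbf I)^{-1}\bar{\mathbf z}_j,\qquad \hat{\mathcal S}=\{j:W_j^2>2\nu\log p\}.
$$

As with the gQ-Lasso, one decision covers all levels. The gQ-Lasso bases that decision on the Euclidean norm of unweighted scores. Here the scores receive density weights and are then whitened.

## 3 Theoretical Properties

**Condition 1.** The functions $m_j$ are known, and $E\tilde x_j^2\ge c$. For all $\mathbf v$, $E|\mathbf x^\top\mathbf v|\ge c\|\mathbf v\|_2$ and $E(\mathbf x^\top\mathbf v)^2\le C\|\mathbf v\|_2^2$.

**Condition 2.** On each compact set of levels, $q$ is bounded above and away from zero. There is a fixed finite set $\mathcal E$ such that the functions $q(\cdot,\mathbf x)$ are equicontinuous at every level outside $\mathcal E$. Both statements are uniform in $n$ and $\mathbf x\in\mathcal X$.

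**Condition 3.** The class of shapes $\mathcal H$ is a fixed set of nonzero continuous functions on $(0,1)$, compact under locally uniform convergence. Also $|h(u)|\le Cq(u,\mathbf x)$ for all $h\in\mathcal H$, $u\in(0,1)$ and $\mathbf x\in\mathcal X$.

**Condition 4.** We have $p\to\infty$ and $|\mathcal S|=O(s)$ with $s\ge1$. The number $K\to\infty$ is a power of two, and

$$
\frac{n_0}{n}\to0,\quad \frac{n_0\log p}{n}\to\infty,\quad s\lambda_0^2\to0,\quad \frac{n_0\lambda_0^2}{\log p}\to\infty,\quad \frac{K^4}{\log p}\to0,\quad \frac{K^{14}\log p}{n}\to0 .
$$

Such tuning sequences exist whenever $s\log p=o(n)$. The selector uses neither $\mathcal H$ nor $\mathcal E$. Call a finite set of dyadic levels *admissible* if it avoids $\mathcal E$.

**Lemma 1.** Under Conditions 1, 2 and 4, fix a dyadic level $\tau$. Outside a negligible event, $\|\hat{\boldsymbol\beta}(\tau)-\boldsymbol\beta(\tau)\|_2\le(s\lambda_0^2)^{1/4}$.

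This crude bound is all that the next theorem needs from Step 1.

**Theorem 3.1.** Assume Conditions 1–4.

(i) Uniformly over $j\notin\mathcal S$, $P(j\in\hat{\mathcal S})\le p^{-\nu+o(1)}$.

(ii) Fix $\kappa>\nu$ and an admissible $\mathcal T$. Consider the $j$ for which $\beta_j=\theta_jh_j$ with $\theta_j>0$, $h_j\in\mathcal H$ and $nI_{j,\mathcal T}(\beta_j)\ge2\kappa\log p$. Uniformly over them,

$$
P(j\notin\hat{\mathcal S})\le p^{-(\sqrt\kappa-\sqrt\nu)^2+o(1)} .
$$

Knowledge of $m_j$ can be replaced by a product-of-errors condition.

**Corollary 1.** Suppose $q\ge c$ everywhere. In the selector, replace $m_j$ by a function $\hat m_j(\mathbf x_{-j})\in[-B,B]$ computed from the first part of the sample. Suppose that, outside a negligible event,

$$
\max_j\|\hat m_j-m_j\|_{L^2}\le\delta_n,\qquad \max_{\tau\in\mathcal G}\|\hat{\boldsymbol\beta}(\tau)-\boldsymbol\beta(\tau)\|_2\le e_n,
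$$

where $\delta_n\to0$ and $K^3\delta_ne_n=o(\sqrt{\log p/n})$. Then Theorem 3.1 holds without knowledge of $m_j$.

For matching lower bounds we specialize to independent predictors.

**Condition 5.** The $x_j$ are i.i.d. from a fixed law with mean zero and variance one. For a fixed $d\ge0$, the curves $\beta_0,\dots,\beta_d$ do not depend on $n$. They form the *baseline*, with quantile function $Q^\circ$ and quantile density $q^\circ$. The predictors $j>d$ are the *candidates*. At most $s=p^{\alpha+o(1)}$ candidates are active, where $0\le\alpha<1$. Each active candidate has $\beta_j=\theta_jh_j$ with $\theta_j>0$ and $h_j\in\mathcal H$. Finally, $\sum_{j>d}\beta_j'(u)^2\to0$ for every $u\notin\mathcal E$.

Condition 5 implies Condition 1, by a fourth-moment bound and Hölder's inequality. Its last requirement does not restrict location effects. Under Condition 5, the sets $\mathcal S$ and $\hat{\mathcal S}$ refer to candidates only.

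Let $I_{\mathcal T}(h)=E\,D_{\mathcal T}(h/q^\circ)$, and let $I(h)$ be its supremum over admissible sets. By F. Riesz's characterization of functions with a square-integrable derivative, and monotone convergence,

$$
I(h)=E\int_0^1\Big[\partial_u\frac{h(u)}{q^\circ(u,\mathbf x)}\Big]^2du \tag{2}
$$

if $h/q^\circ(\cdot,\mathbf x)$ almost surely agrees off $\mathcal E$ with an absolutely continuous function vanishing at $0$ and $1$. Otherwise $I(h)=\infty$.

**Condition 6.** The map $I:\mathcal H\to(0,\infty]$ is continuous.

This holds if $\mathcal H$ is finite, if it lies in a finite-dimensional space on which $I$ is finite, or if $I\equiv\infty$ on $\mathcal H$. Fix any $M>0$ and define the strength of an active candidate as

$$
\kappa_j=\frac{n\theta_j^2\min\{I(h_j),M\}}{2\log p}.
$$

If $I$ is finite on $\mathcal H$, a large $M$ makes the truncation inactive. Write $\phi(\kappa)=(\kappa-1+\alpha)^2/(4\kappa)$.

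**Corollary 2.** Assume Conditions 2–6, and suppose every active candidate has $\kappa_j\ge\kappa$ for a fixed $\kappa$.

(i) If $1-\alpha<\nu<\kappa$, then $E|\hat{\mathcal S}\triangle\mathcal S|=o(s)$.

(ii) If $\kappa>(1+\sqrt\alpha)^2$ and $\nu>1$ is close enough to $1$, then $E|\hat{\mathcal S}\triangle\mathcal S|\to0$.

(iii) If $\kappa>1-\alpha$ and $\nu=1-\alpha+\phi(\kappa)$, then $E|\hat{\mathcal S}\triangle\mathcal S|\le s\,p^{-\phi(\kappa)+o(1)}$.

The converse needs smoothness. Let $\ell(u)=1-\log[u(1-u)]$.

**Condition 7.** The baseline curves and the nonzero shape $h$ are twice continuously differentiable, and $q^\circ>0$. Uniformly in $u$ and $\mathbf x$,

$$
|h'|\le Cq^\circ,\qquad |h|\,(|\partial_uq^\circ|+|h''|)\le C\ell\,(q^\circ)^2 .
$$

Also $h/q^\circ\to0$ as $u\to0$ and as $u\to1$.

Location and scale effects in a Gaussian location-scale baseline satisfy Condition 7. When the means exist, write $\boldsymbol\mu=\int_0^1\boldsymbol\beta(u)\,du$, so that $E[y\mid\mathbf x]=\mathbf x^\top\boldsymbol\mu$.

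**Theorem 3.2.** Let the predictors, the baseline and $s$ be as in Condition 5, and let $h$ satisfy Condition 7. Suppose $p\to\infty$, $\log p=o(n)$ and $n\theta^2I(h)=2\kappa\log p$ for a fixed $\kappa>0$. If $h$ is not constant, suppose also $s\theta\to0$. For each set $A$ of at most $s$ candidates, consider the model in which those candidates have coefficient $\theta h$ and the others are inactive. Then every selector $\check{\mathcal S}$ satisfies

$$
\max_AE_A|\check{\mathcal S}\triangle A|\ \ge\ 
\begin{cases}(1-o(1))\,s,&\kappa<1-\alpha,\\[2pt] s\,p^{-\phi(\kappa)+o(1)},&\kappa\ge1-\alpha .\end{cases}
$$

If $\kappa<1-\alpha$ and the means exist, every estimator $\check{\boldsymbol\mu}$ satisfies

$$
\max_AE_A\sum_{j>d}(\check\mu_j-\mu_j)^2\ge(1-o(1))\,s\theta^2\Big(\int_0^1h\Big)^2 .
$$

For large $n$ these models satisfy Conditions 2, 3, 5 and 6 with $\mathcal H=\{h\}$. So both thresholds in Corollary 2, and its exponent, are optimal. The requirement $s\theta\to0$ is close to necessary, because $q>0$ already forces $s\theta=O(1)$ for a nonconstant shape. The last bound is the risk of setting every candidate coefficient to zero.

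**Proposition 1.** Assume Conditions 2 and 5, and let $h$ be continuous.

(i) If the baseline has finite conditional variance $\sigma^2(\mathbf x)$ and $h$ is integrable, then $I(h)\ge(\int_0^1h)^2\,E[\sigma^{-2}(\mathbf x)]$.

(ii) Let $d=1$ and $q^\circ(u,\mathbf x)=q_0(u)[1+x_1\gamma(u)]$, with $q_0$ continuous and positive and $\sup|\gamma|<1/B$. If $\gamma$ is continuous and nowhere differentiable, then $I(h)=\infty$ for every $h\not\equiv0$. If $\gamma$ jumps at $1/2$, then $I(h)=\infty$ whenever $h(1/2)\ne0$.

By part (i), the information is never less than the squared signal-to-noise ratio of optimally weighted least squares.

In part (ii), nowhere differentiable functions form a residual subset of $C[0,1]$, so the first case is generic in the sense of Baire. In that case Corollary 2 gives exact recovery at amplitude $\theta_j\ge c\sqrt{\log p/n}$ for every $c>0$, however small. A location-scale baseline never has infinite information for all shapes. If $q^\circ=\sigma(\mathbf x)q_0(u)$ with $q_0$ continuous, then $h=u(1-u)q_0$ has finite information, however rough $q_0$ is. The second case of (ii) arises when a predictor has different effects on upside and downside volatility.

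## 4 Algorithm

Step 1 solves $K-1$ linear programs. The fits $t_\tau$ for predictor $j$ follow from the full fit by subtracting $\tilde x_j\hat\beta_j(\tau)$, so nothing is refitted. Given the $m_j$, Steps 2 and 3 take $O(npK^6+pK^9)$ operations. This is $np$ up to logarithmic factors. No quantile curve needs to be monotone for the selector to be defined.

## 5 Comparison with the Grouped-Quantile Lasso

For fixed levels $\mathcal T$, the gQ-Lasso minimizes

$$
\frac1n\sum_{k}\sum_{i}\rho_{\tau_k}(y_i-\mathbf x_i^\top\mathbf b_k)+\lambda\sum_{j\ge1}\|\mathbf b^j\|_2,
$$

where $\mathbf b^j$ collects the coefficients of predictor $j$. Take $d=0$, let $a=h/q^\circ$, and define

$$
J(h)=\|\mathbf a\|_2^2/\lambda_{\max}(\boldsymbol\Omega)\ \le\ I_{\mathcal T}(h)\ \le\ I(h).
$$

**Proposition 2.** Let the predictors be independent uniform signs and let $d=0$. Suppose only $x_1$ is active, with $\beta_1=\theta h$ and $h$ satisfying Condition 7. Suppose $p\to\infty$, $\log p=o(n)$ and $n\theta^2J(h)=2\kappa\log p$ for a fixed $\kappa\in(0,1)$. Then, with probability tending to one, no $\lambda>0$ gives a gQ-Lasso solution with support $\{1\}$.

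The table evaluates these formulas for a standard normal baseline and the nine deciles used by Li and Sherwood.

| Effect | $J(h)$ | $I_{\mathcal T}(h)$ | $I(h)$ |
|---|---|---|---|
| Location, $h=1$ | 0.90 | 0.96 | 1 |
| Scale, $h=\Phi^{-1}$ | 0.29 | 1.41 | 2 |

The required sample size is inversely proportional to the information. The Euclidean norm loses little for a location effect. For a scale effect, the gQ-Lasso needs more than six times the sample size that suffices in Corollary 2. The middle column shows that most of this loss comes from the norm, and less from using only nine levels.

## 6 Mean Prediction

Let $\hat{\boldsymbol\mu}$ be the least squares fit on the third part of the sample, using the baseline predictors and $\hat{\mathcal S}$. Its other entries are zero. Under Condition 5, $\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_2^2$ is the excess out-of-sample mean squared error.

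**Theorem 6.1.** Assume Conditions 2–6, $E\operatorname{Var}(y\mid\mathbf x)\le C$ and $\sup_{\mathcal H}\int_0^1|h|<\infty$. For fixed $1-\alpha<\nu<\kappa$,

$$
\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_2^2\le\sum_{j\in\mathcal S}\mu_j^2\,1\{\kappa_j<\kappa\}+o_P\Big(\frac{s\log p}{n}\Big).
$$

A predictor contributes to the leading term only if its whole curve is below the threshold, however small its mean effect is.

**Corollary 3.** Under the assumptions of Theorem 6.1, let $v=\sup_{\mathcal H}(\int_0^1h)^2/I(h)$.

(i) For each $\eta>0$, if $\nu>1-\alpha$ is close enough to $1-\alpha$, then with probability tending to one
$$
\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_2^2\le(2v+\eta)\,\frac{s\log(p/s)}{n}.
$$
Moreover $v\le1/E[\sigma^{-2}(\mathbf x)]\le E\sigma^2(\mathbf x)$.

(ii) Suppose every $h\in\mathcal H$ satisfies Condition 7 and $s^2\log p=o(n)$. Then no estimator attains such a bound, uniformly over these models, with a constant below $2v$.

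(iii) If $I\equiv\infty$ on $\mathcal H$, then $\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_2^2=o_P(s\log p/n)$ for every $\nu>1-\alpha$.

As an illustration, take a standard normal baseline and $h=\varrho+\Phi^{-1}$. Such a predictor moves the mean by $\varrho$ times its effect on the standard deviation, and $I(h)=\varrho^2+2$. Its mean coefficient becomes learnable at

$$
n\mu_j^2=\frac{\varrho^2}{\varrho^2+2}\cdot2\log(p/s).
$$

For a pure location effect, Theorem 3.2 shows that no method succeeds below $n\mu_j^2=2\log(p/s)$. In Li and Sherwood's data the ratio of the mean return to its standard deviation is about $0.13$. With that value of $\varrho$, the two asymptotic thresholds differ by a factor of about 120. This gives a mechanism for their finding, though it is not a test of that mechanism on their data.

## 7 Conclusion

Selecting predictors jointly across quantiles has a sharp limit, given by the information (2). A whitened group statistic reaches it without knowing the effect shapes or the heteroscedasticity, and the same limit governs mean prediction.

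The results have limits. The observations are independent, so persistent predictors are not covered. Optimality is proved only for independent predictors and smooth models. The number of levels grows very slowly, and finite-sample performance has not been studied. When the information is infinite we show that the lasso rate is beaten, but we do not find the rate that replaces it.

# Supplemental Material: Proofs

We use two consequences of Condition 2. For each fixed $\tau$,

$$
|F(Q(\tau,\mathbf x)+z\mid\mathbf x)-\tau|\ge c\min(|z|,1), \tag{S1}
$$

and the difference has the sign of $z$. Also, the functions $F(\cdot\mid\mathbf x)$ are uniformly equicontinuous. Indeed, for any $\eta\in(0,1/2)$, their increment over a length $z$ is at most $2\eta+z/\inf_{[\eta,1-\eta]\times\mathcal X}q$.

We also use the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) in this form. Suppose $(\log p)^{-1}\log Ee^{\lambda Z_n}\to\lambda b+\lambda^2V/2$ for all real $\lambda$, with $V>0$. Then $Z_n/\log p$ satisfies a large deviation principle with speed $\log p$ and rate $(z-b)^2/(2V)$.

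## S1 Proof of Lemma 1

The argument follows Belloni and Chernozhukov (2011). Let $L_n(\boldsymbol\Delta)$ be the empirical check loss at $\boldsymbol\beta(\tau)+\boldsymbol\Delta$ minus its value at $\boldsymbol\beta(\tau)$, and let $L=EL_n$. Put $\epsilon=(s\lambda_0^2)^{1/4}$ and $R=4\epsilon\sqrt{|\mathcal S|+1}$, with $\mathcal S$ the full active set.

By Hoeffding's inequality, $\|n_0^{-1}\sum_i\mathbf x_i(\tau-1\{U_i\le\tau\})\|_\infty\le\lambda_0/2$ outside a negligible event. Convexity and optimality then give, for $\boldsymbol\Delta=\hat{\boldsymbol\beta}(\tau)-\boldsymbol\beta(\tau)$ and $\bar{\mathcal S}=\mathcal S\cup\{0\}$,

$$
-\tfrac12\lambda_0\|\boldsymbol\Delta\|_1\le L_n(\boldsymbol\Delta)\le\lambda_0\big(\|\boldsymbol\Delta_{\bar{\mathcal S}}\|_1-\|\boldsymbol\Delta_{\bar{\mathcal S}^c}\|_1\big).
$$

Hence $\|\boldsymbol\Delta\|_1\le4\sqrt{|\mathcal S|+1}\,\|\boldsymbol\Delta\|_2$.

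Suppose $\|\boldsymbol\Delta\|_2>\epsilon$, and put $\boldsymbol\Delta'=\epsilon\boldsymbol\Delta/\|\boldsymbol\Delta\|_2$. Then $\|\boldsymbol\Delta'\|_1\le R$, and convexity gives $L_n(\boldsymbol\Delta')\le\lambda_0R$.

By symmetrization and contraction, the supremum of $|L_n-L|$ over the $\ell_1$ ball of radius $R$ has mean at most $CR\sqrt{\log p/n_0}=o(\lambda_0R)$. By the bounded differences inequality, it exceeds $\lambda_0R$ with probability at most $e^{-cn_0\lambda_0^2}$, which is negligible. Thus $L(\boldsymbol\Delta')\le2\lambda_0R\le C\epsilon^3$.

Let $H(z)=\int_0^{|z|}\min(w,1)\,dw$, a convex function. By (S1), Jensen's inequality and Condition 1,

$$
L(\boldsymbol\Delta')=E\int_0^{\mathbf x^\top\boldsymbol\Delta'}[F(Q(\tau,\mathbf x)+z\mid\mathbf x)-\tau]\,dz\ge c\,H(E|\mathbf x^\top\boldsymbol\Delta'|)\ge c\epsilon^2 .
$$

Since $\epsilon\to0$, this is a contradiction for large $n$. ∎

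## S2 Proving Theorem 3.1

### S2.1 Definitions

Throughout this section we condition on the first part of the sample. Put $\boldsymbol\Gamma_j=E\mathbf z_j\mathbf z_j^\top$. The entries of $\mathbf z_j\mathbf z_j^\top$ are bounded by $4B^2K^2$. Apply Hoeffding's inequality to each entry with tolerance $K^{-5}$. This gives, in operator norm,

$$
\|\hat{\boldsymbol\Gamma}_j-\boldsymbol\Gamma_j\|\le K^{-2} \tag{S2}
$$

except with probability $2K^6\exp\{-N/(32B^4K^{14})\}$, which is negligible.

### S2.2 Lemmas used in the proof of Theorem 3.1

**Lemma S1.** Let $\beta_j=\theta h$ with $h\in\mathcal H$, and let $\mathbf x,\mathbf x'\in\mathcal X$ differ only in coordinate $j$. Then $|F(t\mid\mathbf x)-F(t\mid\mathbf x')|\le C\theta$ for all real $t$.

*Proof.* Let $u$ lie strictly between $F(t\mid\mathbf x)$ and $F(t\mid\mathbf x')$. Then $t$ lies strictly between $Q(u,\mathbf x)$ and $Q(u,\mathbf x')$. So $(x_j-x_j')\beta_j(u)$ is nonzero with constant sign on this interval, and

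$$
\chi(u)=\frac{t-Q(u,\mathbf x')}{(x_j-x_j')\beta_j(u)}\in(0,1).
$$

The function $\chi$ is locally absolutely continuous, with

$$
\chi'(u)=-\frac{q\big(u,\mathbf x'+\chi(u)(\mathbf x-\mathbf x')\big)}{(x_j-x_j')\beta_j(u)} .
$$

By Condition 3 this derivative has constant sign and modulus at least $1/(C\theta)$. As $\chi$ stays in $(0,1)$, the interval has length at most $C\theta$. ∎

**Lemma S2.** Consider a sequence of indices $j$ as in Theorem 3.1(ii). Suppose $h_j\to h\in\mathcal H$, and either $\theta_j\to0$ or $\inf\theta_j>0$. Fix $\kappa'\in(0,\kappa)$. Outside a negligible event determined by the first part of the sample, there is a vector $\boldsymbol\xi$ such that $g=\boldsymbol\xi^\top\mathbf z_j$ satisfies

$$
\|\boldsymbol\xi\|_2\le C,\qquad |g|\le C,\qquad Eg^2\ge c,\qquad \sqrt N\,Eg\ge\sqrt{2\kappa'\log p\;Eg^2}.
$$

*Proof.* Enlarging $\mathcal T$ only increases the information. We may therefore assume that $h(\tau_*)\ne0$ for some $\tau_*\in\mathcal T$. Then $I_*:=I_{j,\mathcal T}(h_j)$ lies between two positive constants for large $n$.

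We use only finitely many fixed dyadic levels, and these eventually lie in $\mathcal G$. By Lemma 1 and Condition 1, outside a negligible event each of them satisfies

$$
t_\tau=Q(\tau,\mathbf x)-\tilde x_j\beta_j(\tau)+\varepsilon_\tau,\qquad \|\varepsilon_\tau\|_{L^2}\le C(s\lambda_0^2)^{1/4}\to0 . \tag{S3}
$$

*Case 1: $\inf\theta_j>0$.* Take $g=\operatorname{sign}(h(\tau_*))\,\tilde x_j[\tau_*-1\{y\le t_{\tau_*}\}]$. If $\varepsilon_{\tau_*}$ were zero, (S1) would give $E[g\mid\mathbf x]\ge c\tilde x_j^2$. By the equicontinuity of $F$, the error changes $Eg$ by $o(1)$. So $Eg\ge c$, and the claims follow because $\log p=o(N)$.

*Case 2: $\theta_j\to0$.* Fix a small $\delta>0$. Choose a dyadic $b>0$ so small that, for every $k$ and $\mathbf x$, we have $q>2b$ and $|q(\cdot,\mathbf x)-q(\tau_k,\mathbf x)|\le\delta$ on $[\tau_k,\tau_k+b]$.

Put $w_k=w_{\tau_k,\tau_k+b}$, which is at most $1/b$. By (S3), $w_k$ is within $C\delta$ of $1/q(\tau_k,\mathbf x)$ with probability tending to one, where $C$ does not depend on $\delta$ or $b$. Define

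$$
\hat a_k=h_j(\tau_k)w_k,\qquad a_k=\frac{h_j(\tau_k)}{q(\tau_k,\mathbf x)},\qquad r_k=\tau_k-1\{y\le t_{\tau_k}\}.
$$

Then $\|\hat a_k-a_k\|_{L^2}\le C\delta+o(1)$. Take $g=\tilde x_j\,\hat{\mathbf a}^\top\boldsymbol\Omega^{-1}\mathbf r$. It is bounded, and it is a linear combination of entries of $\mathbf z_j$ with bounded coefficient vector.

By (S3), $r_k=\tau_k-1\{U\le\tau_k\}$ with probability tending to one. The latter variables are independent of $\mathbf x$ and have covariance $\boldsymbol\Omega$. Hence

$$
Eg^2=E[\tilde x_j^2\,\hat{\mathbf a}^\top\boldsymbol\Omega^{-1}\hat{\mathbf a}]+o(1)=I_*+O(\delta)+o(1). \tag{S4}
$$

For the mean, put $u_k^0=F(t_{\tau_k}\mid\mathbf x^{(j)})$, $u_k^1=F(t_{\tau_k}\mid\mathbf x)$ and $R_k=u_k^0-u_k^1$. Then $E[r_k\mid\mathbf x]=R_k+(\tau_k-u_k^0)$. Both $\hat{\mathbf a}$ and $u_k^0$ are functions of $\mathbf x_{-j}$, and $E[\tilde x_j\mid\mathbf x_{-j}]=0$. Therefore

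$$
Eg=E[\tilde x_j\,\hat{\mathbf a}^\top\boldsymbol\Omega^{-1}\mathbf R]. \tag{S5}
$$

This exact cancellation is why Step 1 needs no rate.

By (S3), $u_k^0$ and $u_k^1$ tend to $\tau_k$ in probability. When both lie in $(0,1)$, we have $Q(u_k^0,\mathbf x^{(j)})=Q(u_k^1,\mathbf x)$, which rearranges to

$$
\int_{u_k^1}^{u_k^0}q(u,\mathbf x)\,du=\tilde x_j\theta_jh_j(u_k^0).
$$

The functions $q(\cdot,\mathbf x)$ and $h_j$ are equicontinuous at $\tau_k$. So $R_k/\theta_j-\tilde x_ja_k\to0$ in probability. Lemma S1 shows that $R_k/\theta_j$ is bounded. Bounded convergence in (S5) gives $Eg=\theta_j[I_*+O(\delta)+o(1)]$.

Combining this with (S4),

$$
\frac{N(Eg)^2}{Eg^2}\ge(1-C\delta-o(1))\,n\theta_j^2I_*\ge(1-C\delta-o(1))\,2\kappa\log p .
$$

A small enough $\delta$ completes the proof. ∎

### S2.3 Proof of Theorem 3.1

(i) If $j\notin\mathcal S$, then $\mathbf z_j$ is $\tilde x_j$ times a function of $(U,\mathbf x_{-j})$. So $E\mathbf z_j=\mathbf 0$.

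Let $\mathbf A=\boldsymbol\Gamma_j+K^{-1}\mathbf I$. For a unit vector $\mathbf e$, the variable $\mathbf e^\top\mathbf A^{-1/2}\mathbf z_j$ has variance at most one and modulus at most $2BK^3$. Since $K^6\log p=o(N)$, Bernstein's inequality gives, for any fixed $\nu'\in(0,\nu)$,

$$
P\big(\sqrt N\,\mathbf e^\top\mathbf A^{-1/2}\bar{\mathbf z}_j>\sqrt{2\nu'\log p}\big)\le p^{-\nu'+o(1)} .
$$

A $K^{-1}$-net of the unit sphere has at most $(3K)^{K^3}=p^{o(1)}$ points. The maximum over the net is at least $(1-K^{-1})\sqrt N\|\mathbf A^{-1/2}\bar{\mathbf z}_j\|_2$. On the event (S2), $\hat{\boldsymbol\Gamma}_j+K^{-1}\mathbf I\succeq(1-K^{-1})\mathbf A$. A union bound gives $P(j\in\hat{\mathcal S})\le p^{-\nu'+o(1)}$. Now let $\nu'\uparrow\nu$.

(ii) If the claim fails, it fails by a fixed power of $p$ along some subsequence of indices. By compactness we may assume that Lemma S2 applies along it. Take $\kappa'\in(\nu,\kappa)$, and let $\bar g$ be the average of $g$ over the second part of the sample.

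By the Cauchy–Schwarz inequality and (S2), $\sqrt N\bar g\le W_j\sqrt{Eg^2+o(1)}$. So $j\notin\hat{\mathcal S}$ implies

$$
\sqrt N\,(Eg-\bar g)\ge\big(\sqrt{\kappa'}-\sqrt\nu-o(1)\big)\sqrt{2\log p\;Eg^2}.
$$

By Bernstein's inequality this has probability at most $p^{-(\sqrt{\kappa'}-\sqrt\nu)^2+o(1)}$. Taking $\kappa'$ close to $\kappa$ gives a contradiction. ∎

## S3 Proofs of Corollaries 1 and 2

*Corollary 1.* Repeat Section S2 with $\hat m_j$ in the definitions of $\tilde x_j$ and $\mathbf x^{(j)}$. This changes $I_*$ by $O(\delta_n)$. The identity $E[\tilde x_j\mid\mathbf x_{-j}]=0$ was used only for $E\mathbf z_j=\mathbf 0$ and for (S5). In both places there are now extra terms of the form

$$
E\big[(m_j-\hat m_j)\,w\,\{\tau-F(t_\tau\mid\mathbf x^{(j)})\}\big].
$$

Since $q\ge c$, the factor in braces has $L^2$ norm at most $Ce_n$. Each extra term is therefore at most $C\delta_ne_n\sup w$.

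For $j\notin\mathcal S$, this gives $\sqrt N\|\mathbf A^{-1/2}E\mathbf z_j\|_2\le C\sqrt NK^3\delta_ne_n=o(\sqrt{\log p})$. The bound in (i) is unaffected. In (S5) the extra term is $O(\delta_ne_n)$. This is $o(\theta_j)$, because $\theta_j\ge c\sqrt{\log p/n}$. ∎

*Corollary 2.* Take increasing admissible sets that exhaust the dyadic levels outside $\mathcal E$. On $\mathcal H$, the continuous functions $\min\{I_{\mathcal T},M\}$ increase to the continuous positive function $\min\{I,M\}$. By Dini's theorem the convergence is uniform.

For fixed $\mathcal T$, Condition 5 gives $q-q^\circ\to0$ in $L^2$ at each level of $\mathcal T$. A candidate $x_j$ has unit variance and is independent of $q^\circ$. So $I_{j,\mathcal T}(h)=I_{\mathcal T}(h)+o(1)$, uniformly over candidates and $h\in\mathcal H$. Theorem 3.1(ii) therefore yields, for every fixed $\kappa>\nu$,

$$
\max_{j\in\mathcal S:\,\kappa_j\ge\kappa}P(j\notin\hat{\mathcal S})\le p^{-(\sqrt\kappa-\sqrt\nu)^2+o(1)} . \tag{S6}
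$$

Hence $E|\hat{\mathcal S}\triangle\mathcal S|\le p^{1-\nu+o(1)}+s\,p^{-(\sqrt\kappa-\sqrt\nu)^2+o(1)}$. Parts (i) and (ii) follow. For (iii), the stated $\nu$ equals $(\kappa+1-\alpha)^2/(4\kappa)$, so $(\sqrt\kappa-\sqrt\nu)^2=\phi(\kappa)$. ∎

## S4 Proving Theorem 3.2

Fix a set $A_0$ of $s-1$ candidates and a candidate $j\notin A_0$. Let $P_0$ and $P_1$ be the laws of the sample under $A_0$ and $A_0\cup\{j\}$, with expectations $E_0$ and $E_1$.

**Lemma S3.** For large $n$ the two laws are equivalent. Their likelihood ratio $\Lambda=dP_1/dP_0$ satisfies $\log E_1\Lambda^\lambda=[\kappa\lambda(\lambda+1)+o(1)]\log p$ for every real $\lambda$.

*Proof.* Given $\mathbf x$, the response has quantile function $Q^\circ+zh$. Under $P_0$, $z=z_0:=\theta\sum_{l\in A_0}x_l$, and under $P_1$, $z=z_0+\theta x_j$. If $h$ is constant, subtract $z_0h$ from the response, so that we may take $z_0=0$. In all cases $z\to0$ uniformly.

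Put $q_z=q^\circ+zh'$ and $a_z=h/q_z$. For small $|z|$, Condition 7 gives $q^\circ/2\le q_z\le2q^\circ$ and $|\partial_ua_z|\le C\ell$. Since $a_z$ vanishes at both ends, $|a_z(u)|\le Cu(1-u)\ell(u)$.

Fix $y$ in the interior of the support. Let $u_z$ be the distribution function at $y$, and let $f_z=1/q_z(u_z)$ be the density there. Implicit differentiation gives

$$
\frac{du_z}{dz}=-a_z(u_z),\qquad \frac{d}{dz}\log f_z=-(\partial_ua_z)(u_z).
$$

Because $|\ell'(u)|\le1/[u(1-u)]$, we get $|d\ell(u_z)/dz|\le C\ell(u_z)$. By Gronwall's inequality, $\ell(u_z)$ changes by at most a constant factor. So $u_z$ stays in $(0,1)$, and the supports coincide.

Let $\Lambda_1$ be the likelihood ratio of one observation. Under $P_0$ we have $u_{z_0}=U$, and so

$$
|\log\Lambda_1|\le C\theta\,\ell(U),\qquad \theta^{-1}\log\Lambda_1+x_j\,\partial_ua_0(U)\to0\ \text{ in probability}.
$$

The variable $\ell(U)$ has a finite exponential moment, and $E[x_j^2(\partial_ua_0(U))^2]=I(h)$ by (2). For each real $\lambda$,

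$$
\big|e^{\lambda w}-1-\lambda(e^w-1)-\tfrac12\lambda(\lambda-1)w^2\big|\le C_\lambda|w|^3e^{C_\lambda|w|}.
$$

Apply this with $w=\log\Lambda_1$, and use $E_0\Lambda_1=1$ and dominated convergence. The result is

$$
E_0\Lambda_1^\lambda=1+\tfrac12\lambda(\lambda-1)\theta^2I(h)+o(\theta^2).
$$

Finally, $E_1\Lambda^\lambda=(E_0\Lambda_1^{\lambda+1})^n$ and $n\theta^2I(h)=2\kappa\log p$. ∎

*Proof of Theorem 3.2.* By Lemma S3 and the Gärtner–Ellis theorem,

$$
P_1(\Lambda<p^{z})\to1\ \text{ for } z>\kappa,\qquad P_1(\Lambda<p^{z})=p^{-(\kappa-z)^2/(4\kappa)+o(1)}\ \text{ for } z<\kappa. \tag{S7}
$$

Let $\mathcal R$ be the maximal expected number of selection errors, and put $p'=p-d-s+1$. Average uniformly over the pairs $(A_0,j)$. Counting false positives under $A_0$ shows that $\mathcal R\ge p'\operatorname{avg}P_0(j\in\check{\mathcal S})$. Counting false negatives under $A_0\cup\{j\}$ shows that $\mathcal R\ge s\operatorname{avg}P_1(j\notin\check{\mathcal S})$.

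The law of $\Lambda$ is the same for every pair. So, for fixed $\eta\in(0,1)$,

$$
\mathcal R\ge\int\min\{\eta p'\,dP_0,\ (1-\eta)s\,dP_1\}\ge(1-\eta)\,s\,P_1(\Lambda\le\eta p'/s).
$$

Since $\eta p'/s=p^{1-\alpha+o(1)}$, both selection bounds follow from (S7).

For the mean, put $\bar\mu=\theta\int h$. The same averaging bounds the maximal risk below by

$$
\operatorname{avg}\big[\eta p'E_0\check\mu_j^2+(1-\eta)sE_1(\check\mu_j-\bar\mu)^2\big]\ge(1-\eta)\,s\bar\mu^2\,E_1\frac1{1+s\Lambda/(\eta p')},
$$

where we minimized pointwise over $\check\mu_j$. If $\kappa<1-\alpha$, the last expectation tends to one by (S7). Let $\eta\downarrow0$. ∎

## S5 Proof of Proposition 1

(i) We may assume $I(h)<\infty$. For almost every $\mathbf x$, the function $a=h/q^\circ$ then satisfies $a(u)=\int_0^1a'(w)(1\{w\le u\}-u)\,dw$ off $\mathcal E$. Let $\bar Q=\int_0^1Q^\circ(u,\mathbf x)\,du$. Fubini's theorem applies because the variance is finite, and it gives

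$$
\int_0^1h=\int_0^1a\,q^\circ=\int_0^1a'(w)\,[\bar Q-Q^\circ(w,\mathbf x)]\,dw .
$$

By the Cauchy–Schwarz inequality, $(\int h)^2\le\sigma^2(\mathbf x)\int(a')^2$. Divide by $\sigma^2(\mathbf x)$ and take expectations.

(ii) Suppose $I(h)<\infty$. Then there are two values $x_1\ne x_1'$ for which $h/q^\circ$ is absolutely continuous, after modification on $\mathcal E$. On any compact interval where $h$ does not vanish, the ratio of these two functions is $(1+x_1\gamma)/(1+x_1'\gamma)$, and it is absolutely continuous. This ratio is a smooth invertible function of $\gamma$. So $\gamma$ agrees off $\mathcal E$ with an absolutely continuous function on that interval. This is impossible in both stated cases. ∎

## S6 Proof of Proposition 2

Suppose some solution has support $\{1\}$. The optimality conditions provide subgradients $r_{ik}\in[\tau_k-1,\tau_k]$ of the check loss at the residuals, with $\sum_ir_{ik}=0$. The vectors $\mathbf v_j=n^{-1}\sum_ix_{ij}\mathbf r_i$ satisfy $\mathbf v_1=\lambda\mathbf b^1/\|\mathbf b^1\|_2$ and $\|\mathbf v_j\|_2\le\lambda$. All remainders below are uniform in $\lambda$. Note that $\theta\to0$ and $\sqrt n\theta\to\infty$.

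*Upper bound on $\lambda$.* Let $G_\pm=\{i:x_{i1}=\pm1\}$. Then $\sum_{G_\pm}r_{ik}=\pm nv_{1k}/2$. With $t=Q^\circ(\tau_k)$,

$$
n^{-1}\sum_{G_\pm}(\tau_k-1\{y_i\le t\})=\pm\theta a_k/2+o_P(\theta).
$$

If $v_{1k}>0$, the fitted value in $G_+$ exceeds the one in $G_-$. So either the former is at least $t$, or the latter is below $t$. In the first case $r_{ik}\le\tau_k-1\{y_i\le t\}$ on $G_+$, almost surely. In the second case the reverse inequality holds on $G_-$. Both give $v_{1k}\le\theta a_k+o_P(\theta)$. The case $v_{1k}<0$ is symmetric. Hence

$$
\lambda=\|\mathbf v_1\|_2\le(1+o_P(1))\,\theta\|\mathbf a\|_2=(1+o_P(1))\sqrt{2\kappa\lambda_{\max}(\boldsymbol\Omega)\log p/n}. \tag{S8}
$$

*Lower bound on $\lambda$.* Put $r^*_{ik}=\tau_k-1\{U_i\le\tau_k\}$ and $\mathbf v_j^*=n^{-1}\sum_ix_{ij}\mathbf r_i^*$. Order each group by its responses. Both $r_{\cdot k}$ and $r^*_{\cdot k}$ switch once from $\tau_k-1$ to $\tau_k$, with at most one intermediate value. By the group sums and (S8), the two switching ranks differ by at most $Cn\theta$ with probability tending to one.

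For $j\ge2$ the signs $x_{ij}$ are independent of the ordering and of $\mathbf r_i^*$. Hoeffding's maximal inequality and a union bound give

$$
\max_{j\ge2}\|\mathbf v_j-\mathbf v_j^*\|_2=O_P\big(\sqrt{\theta\log p/n}+1/n\big)=o_P\big(\sqrt{\log p/n}\big).
$$

Let $\mathbf e$ be a leading unit eigenvector of $\boldsymbol\Omega$, and fix $\kappa'\in(\kappa,1)$. Given the $U_i$, the variables $\sqrt n\,\mathbf e^\top\mathbf v_j^*$, $j\ge2$, are i.i.d. normalized sums of signs with bounded weights. Their conditional variance tends to $\lambda_{\max}(\boldsymbol\Omega)$ in probability.

By the Gärtner–Ellis theorem, each exceeds $\sqrt{2\kappa'\lambda_{\max}(\boldsymbol\Omega)\log p}$ with conditional probability $p^{-\kappa'+o_P(1)}$. So at least one does with probability tending to one. Since $\|\mathbf v_j\|_2\le\lambda$, this contradicts (S8). ∎

## S7 Proofs of Theorem 6.1 and Corollary 3

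*Theorem 6.1.* By Theorem 3.1(i), the expected number of false positives is $o(s)$. So $|\hat{\mathcal S}|\le2s$ with probability tending to one.

Let $\kappa_1=\max\{\kappa,(\sqrt\nu+2)^2\}$. By (S6) and a union bound, with probability tending to one no candidate with $\kappa_j\ge\kappa_1$ is missed. Every other active candidate has $\mu_j^2\le C\log p/n$, because $I$ is bounded away from zero on $\mathcal H$. By (S6) again, the expected number of missed candidates with $\kappa_j\ge\kappa$ is $o(s)$. Therefore

$$
b^2:=\sum_{j\in\mathcal S\setminus\hat{\mathcal S}}\mu_j^2\le\sum_{j\in\mathcal S}\mu_j^2\,1\{\kappa_j<\kappa\}+o_P(s\log p/n),
$$

and in particular $b^2=o_P(1)$.

Condition on the first two parts of the sample, and put $\mathcal J=\{0,\dots,d\}\cup\hat{\mathcal S}$. The residual $\varepsilon=y-\mathbf x_{\mathcal J}^\top\boldsymbol\mu_{\mathcal J}$ satisfies $E[\mathbf x_{\mathcal J}\varepsilon]=\mathbf 0$ and $E\varepsilon^2\le C+b^2$. Hence, on the third part,

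$$
E\Big\|n_0^{-1}\sum_i\mathbf x_{i\mathcal J}\varepsilon_i\Big\|_2^2\le B^2|\mathcal J|(C+b^2)/n_0 .
$$

By the matrix Chernoff bound (Tropp, 2012), the sample Gram matrix on $\mathcal J$ has an eigenvalue below $1/2$ with probability at most $|\mathcal J|\exp\{-n_0/(8B^2|\mathcal J|)\}$. This tends to zero, because Condition 4 implies $s\log p=o(n_0)$. Thus $\|\hat{\boldsymbol\mu}_{\mathcal J}-\boldsymbol\mu_{\mathcal J}\|_2^2=O_P(s/n_0)=o_P(s\log p/n)$. Adding $b^2$ proves the theorem. ∎

*Corollary 3.* If $\kappa_j<\kappa$, then $\mu_j^2\le2\kappa(v+C/M)\log p/n$, with $C$ independent of $M$. The estimator does not depend on $M$ or $\kappa$. Taking $M$ large and $\kappa$ close to $\nu$ proves the risk bounds in (i) and (iii), since $\log(p/s)=(1-\alpha+o(1))\log p$. The bounds on $v$ follow from Proposition 1(i) and Jensen's inequality.

For (ii), choose $h$ that nearly attains $v$, and choose $\kappa<1-\alpha$ close to $1-\alpha$. Theorem 3.2 applies because $s^2\log p=o(n)$. Project the candidate coordinates of any estimator onto the ball of radius $\sqrt s\,|\bar\mu|$. This does not increase their loss, and it bounds that loss by $4s\bar\mu^2$. A bound with constant below $2v$ that held uniformly with probability tending to one would therefore also hold in expectation, up to $o(s\bar\mu^2)$. This contradicts Theorem 3.2. ∎
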